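# Ergodic Discretized Estimator Learning Automata: the exact two-action threshold, error rates, and tracking of separated nonstationary environments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vasilakos and Papadimitriou stated that their two-action automaton EDEL is epsilon-optimal in a stationary environment when its window size $W$ is large enough. In this paper that theorem is strengthened in three directions.

First, it is extended to any number of actions and to nonstationary environments. Suppose that $T$ steps are divided into $L$ regimes, in each of which the window separates the best action from the others by a fixed margin. Then the linear automaton of resolution $N$ makes $O(T/N+LN)$ mistakes in expectation. Tuning $N$ gives $O(\sqrt{LT})$, with no logarithmic factor.

Second, for two actions with constant reward probabilities in $(0,1)$, the exact condition for epsilon-optimality of the linear automaton is found. The error has order $1/N$ above the threshold, order $N^{-2/3}$ at the threshold, and an explicit positive limit below it.

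Third, for constant reward probabilities in $(0,1)$ with a unique maximum $d_1$, a step output function gives epsilon-optimality exactly when $(1-d_1)^W\le 1/2$, however close the actions are.

## I. INTRODUCTION

A learning automaton repeatedly selects an action, is rewarded or penalized at random, and uses the responses to favour the action that is rewarded most often [2]. Absorbing automata eventually commit themselves to one action. Ergodic automata remain able to revise their choice, as they must when the environment changes.

The ergodic discretized estimator learning automaton (EDEL) of Vasilakos and Papadimitriou [1] remembers the last $W$ responses to each action. At every step it moves probability $1/N$ towards the action with the best record. The theorem of [1] concerns two actions with constant reward probabilities $d_1>d_2$. It asserts that, for all large $W$, the limiting probability of the inferior action tends to zero as $N\to\infty$. The condition used there is $\alpha>1/2$, where

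$$\alpha=\Pr[X_1>X_2],\qquad X_i\sim \mathrm{Bin}(W,d_i)\text{ independent}.$$

No rate or converse is given, and nonstationary environments are studied by simulation. The argument also overlooks a dependence, which we describe in Section IV.

We prove the following results.

1. For $r\ge2$ actions and $L$ regimes satisfying the separation condition (1) below, the linear automaton makes at most $C(T/N+LN)$ mistakes in expectation. The reward probabilities may vary and depend on the past within a regime. For two stationary actions the condition reduces to $\alpha>1/2$, so the theorem of [1] follows, with the rate $1/N$.
2. For two stationary actions with $0<d_2<d_1<1$, the linear automaton is epsilon-optimal if and only if $\alpha\ge1/2$. We determine the order of its error in every case.
3. For $r$ stationary actions with reward probabilities in $(0,1)$ and a unique maximum $d_1$, the step output function is epsilon-optimal if and only if $(1-d_1)^W\le1/2$. Its error is exponentially small when the inequality is strict. For two actions, no output function $G$ with $G(0)\le1/2$ succeeds with a shorter window.

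Section II fixes the model and Section III reviews earlier work. Section IV explains the main difficulty, and Section V defines the automaton. The three results are proved in Sections VI, VII and VIII. Section IX concludes the paper.

## II. LEARNING AUTOMATA

The actions are $1,\dots,r$. Let $\mathcal F_t$ be the history before step $t=0,1,\dots$. At this step the automaton selects $a(t)=i$ with probability $P_i(t)$, and is then rewarded with probability $d_i(t)$. Both $P(t)$ and $d(t)$ are determined by $\mathcal F_t$. The environment is *stationary* if $d(t)$ is a constant vector.

Fix a window size $W$ and a margin $\gamma\in(0,1)$. A nonrandom interval of time is a *$\gamma$-separated regime* with optimal action $b$ if there are constants $u_1,\dots,u_r\in[0,1]$ such that, throughout the interval and for all $j\ne b$,

$$d_b(t)\ge u_b,\qquad d_j(t)\le u_j,\qquad r\Pr[X_j\ge X_b]\le1-\gamma. \tag{1}$$

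Here the $X_i\sim\mathrm{Bin}(W,u_i)$ are independent. A *mistake* is the selection of an action other than $b$.

If $u_b-u_j\ge\Delta>0$, Hoeffding's inequality gives $\Pr[X_j\ge X_b]\le e^{-W\Delta^2}$. Thus $W\ge\Delta^{-2}\ln(2r)$ gives the margin $1/2$ in every regime with gap at least $\Delta$.

In a stationary environment with a unique optimal action $b$, the *error* of a finite automaton with resolution $N$ is

$$e_N=\lim_{T\to\infty}\frac1T\sum_{t<T}E[1-P_b(t)].$$

This is the probability of a mistake under a stationary distribution of the automaton. All our estimates hold for every initial state. The automaton is *epsilon-optimal* if $e_N\to0$. For the linear and step automata we shall see that $\lim_tE[P_b(t)]$ exists, so this agrees with the definition in [1].

The letters $c,C$ denote positive constants, independent of $N$, which may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$ for all large $N$. A prime denotes the value of a quantity after one step.

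## III. ESTIMATOR ALGORITHMS

Estimator algorithms go back to Thathachar and Sastry [3], and discretized pursuit to Oommen and Lanctôt [4]. Martin and Tilak [5] identified and filled a gap in the classical convergence proofs for pursuit. Zhang, Oommen, Granmo and Jiao then gave a proof of epsilon-optimality [6] and a finite-time analysis [7] for discretized pursuit. These results concern stationary environments and estimates that become accurate as samples accumulate. Estimates from a fixed window remain noisy forever, so they need a different argument.

The closest guarantees for changing environments come from the bandit literature. For a fixed number of actions and a fixed gap, the sliding-window UCB rule of Garivier and Moulines [8] makes $O(\sqrt{LT\log T})$ mistakes. It stores on the order of $\sqrt{T\log T/L}$ responses. Baudry, Russac and Cappé [9] obtain the same order of regret by subsampling. Theorem 1 removes the logarithm in this setting, with a memory of $rW$ responses, $r$ counters and an ordering of the actions. Unlike the algorithms of [10] and [11], whose bounds also contain logarithms, it needs a separation condition. Unlike [11], it needs $L$ for tuning.

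Exponentially small stationary errors are classical for the automata of Tsetlin and Krinsky (see [2], [12]). Cover and Hellman [13] solved the finite-memory problem for two known reward distributions. The contribution of Theorem 3 is the exact criterion and rate for the learning rule of EDEL. For $W=1$ its criterion is Tsetlin's condition $d_1\ge1/2$.

We use the Poisson equation method of stochastic approximation [14] and exponential drift estimates in the manner of Hajek [15].

## IV. THE EDEL AUTOMATON AND ITS FROZEN WINDOWS

The proof in [1] treats the comparison of the two windows as independent of the current action probabilities. But those probabilities were produced by the very responses that the windows contain. Moreover, an action of probability $1/N$ keeps its window unchanged for about $N$ steps.

This dependence changes the behaviour of the automaton. Under independence, with $\alpha>1/2$, the number of probability units held by the inferior action would have a geometric tail. In fact, when $0<d_2<d_1<1$, it reaches $\sqrt N$ once in every $O(N)$ steps on average, as Section VII shows.

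We therefore distinguish two scales. An action holding many more than $\sqrt N$ units renews its window before its probability changes appreciably, so its window can be averaged out. Below that scale we show directly that the optimal action is "deblocked" within $O(N)$ steps with probability bounded away from zero.

## V. FORMAL DEFINITION OF THE AUTOMATON

For each action $i$ the automaton keeps a window $w_i\in\{0,1\}^W$ of its last $W$ responses, where $1$ denotes a reward. Let $S_i=|w_i|$ be the number of ones. The window is *full* if $S_i=W$ and *empty* if $S_i=0$. The automaton also keeps the order in which the actions were last selected.

After each response, the window of the selected action and this order are updated. The *leader* of the step is then the action with the largest $S_i$. Ties go to the least recently selected action, as in [1].

For $r=2$, the automaton of [1] has a counter $s\in\{0,\dots,N\}$. It moves up when action 1 leads and down otherwise, except that it cannot leave its range. Action 1 is selected with probability $G(s)$, where $G$ is the output function. We define two choices for general $r$.

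**Linear output.** The automaton keeps integers $k_i\ge0$ with sum $N$, and $P_i=k_i/N$. At each step, every non-leader with $k_i>0$ passes one unit to the leader. This transfer rule is borrowed from [4]. For $r=2$ it is exactly EDEL with $G(s)=s/N$.

**Step output.** Let $N=2n$. The automaton is either at a centre or at a position $(i,y)$ on ray $i$, where $1\le y\le n$.

- At the centre it selects an action uniformly and moves to $(\text{leader},1)$.
- At $(i,y)$ it selects $i$. It moves to $(i,\min(y+1,n))$ if $i$ leads and to $(i,y-1)$ otherwise, where $(i,0)$ is the centre.

For $r=2$ this is exactly EDEL with $G(s)=0,\frac12,1$ for $s<n$, $s=n$, $s>n$ respectively.

We check that $\lim_tE[P_1(t)]$ exists for the linear output in a stationary environment with unique optimal action 1. For any finite number of steps, there is positive probability that each leader is selected next, action 1 is always rewarded, and the others are always penalized. An action $j\neq1$ selected $W$ times then never leads again: either action 1 has been rewarded, or $j$ was selected more recently than action 1. So the chain reaches a state with $k_1=N$ that repeats with probability $d_1>0$. Every recurrent class is therefore aperiodic.

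## VI. PROOF OF EPSILON-OPTIMALITY AND OF THE TRACKING BOUND

**Theorem 1.** Let $r\ge2$, $W\ge1$ and $\gamma\in(0,1)$. There is $C=C(r,W,\gamma)$ such that the linear automaton satisfies (a) and (b) for every $N$ and every initial state.

(a) If the first $T$ steps are divided into $L$ regimes, each $\gamma$-separated, the expected number of mistakes is at most
$$C\,(T/N+LN).$$
For $N=\lceil\sqrt{T/L}\,\rceil$ this is at most $3C\sqrt{LT}$.

(b) In a stationary $\gamma$-separated environment with optimal action $b$,
$$\frac{(1-d_b)^W}{(W+1)N}\le e_N\le\frac CN .$$

(c) Suppose that $r2^{-W}\le1-\gamma$, $L\ge3$ and $T\ge2L$. Then every algorithm makes at least $\sqrt{LT}/12$ mistakes in expectation in some environment consisting of at most $L$ such regimes.

Part (c) is a version of the known lower bound of [8]. We include it to show that the order in (a) is optimal within the separated class.

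**Proof.** For (a) it suffices to treat one regime, starting at time 0 from an arbitrary history, with $b=1$. We prolong it indefinitely by setting $d(t)=u$ after its end. We may assume that $N$ is large, since bounded $N$ is covered by increasing $C$.

Realize the response at step $t$ as $\mathbf 1\{U_t\le d_{a(t)}(t)\}$, where $U_t$ is uniform on $[0,1]$ and independent of $\mathcal F_t$ and $a(t)$. Include past values of $U$ in the history. Introduce comparison windows $v_i$, initially equal to $w_i$, which receive $\mathbf 1\{U_t\le u_i\}$ when $i$ is selected. Then $S_1\ge|v_1|$, and $S_j\le|v_j|$ for $j\ne1$.

A leader gains at most $r-1$ units. Hence, for $j\ne1$ with $k_j\ge1$,

$$k_j'-k_j\le g_j(v'),\qquad g_j(v)=r\,\mathbf 1\{|v_j|\ge|v_1|\}-1. \tag{2}$$

Let $Q_i$ be the transition operator that shifts a Bernoulli$(u_i)$ response into $v_i$. These operators commute, and $\Pi_i=Q_i^W$ averages $v_i$ over the product Bernoulli$(u_i)$ law. By (1), $\Pi_1\Pi_jg_j\le-\gamma$. For a probability vector $p$ put
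$$\mathcal L_p=\sum_ip_i(Q_i-I).$$

### A. Averaging the windows

**Lemma 1.** Let $f(p;v_1,v_j)$ be affine in $p$ with bounded coefficients, and let $\bar f=\Pi_1\Pi_jf$. For $p_1,p_j>0$, the equation $\mathcal L_ph=\bar f-f$ has a solution

$$h=\frac{A(p;v_1)}{p_1}+\frac{B(p;v_j)}{p_j}+\frac{\Gamma(p,\lambda;v_1,v_j)}{p_1+p_j},\qquad \lambda=\frac{p_j}{p_1+p_j}.$$

Here $A,B,\Gamma$ are polynomials in $p,\lambda$ with bounded degrees and coefficients. If $f$ does not depend on $v_1$, then $A=\Gamma=0$.

*Proof.* Write $f-\bar f=f_1+f_j+f_{1j}$, where
$$f_1=(I-\Pi_1)\Pi_jf,\quad f_j=\Pi_1(I-\Pi_j)f,\quad f_{1j}=(I-\Pi_1)(I-\Pi_j)f.$$
With $Q=(1-\lambda)Q_1+\lambda Q_j$, take
$$A=\sum_{l=0}^{W-1}Q_1^lf_1,\qquad B=\sum_{l=0}^{W-1}Q_j^lf_j,\qquad \Gamma=\sum_{l=0}^{2W-1}Q^lf_{1j}.$$
We have $Q_1^Wf_1=Q_j^Wf_j=0$. Every term in the expansion of $Q^{2W}$ contains $Q_1^W$ or $Q_j^W$, so $Q^{2W}f_{1j}=0$. Thus $(I-Q_1)A=f_1$, $(I-Q_j)B=f_j$ and $(I-Q)\Gamma=f_{1j}$, which gives the equation. ∎

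Let $h_j$ be this solution for $f=\sum_ap_aQ_ag_j$, the conditional mean of $g_j(v')$. For $\sqrt N\le m\le N$ define

$$\varphi(k)=\min(k/m,1),\qquad \Phi(k)=\int_0^k\varphi,\qquad V_m=\sum_{j\ne1}\big[\Phi(k_j)+\varphi(k_j)h_j(k/N;v)\big].$$

The quotient $\varphi(k_j)/p_j$ is read as $N/\max(k_j,m)$, also when $k_j=0$.

**Lemma 2.** If $k_1\ge m$, then $|V_m+k_1-N|\le Cm$ both before and after the step. Moreover,

$$E[V_m'-V_m\mid\mathcal F_t]\le-\gamma\sum_{j\ne1}\varphi(k_j)+\frac{CN}{m^2}, \tag{3}$$

$$|V_m'-V_m|\le\frac{CN}m,\qquad E[(V_m'-V_m)^2\mid\mathcal F_t]\le\frac{CN}m. \tag{4}$$

The constants do not depend on $m$.

*Proof.* In $\varphi(k_j)h_j$, the coefficients of $A,B,\Gamma$ are
$$\frac{\varphi(k_j)N}{k_1},\qquad\frac N{\max(k_j,m)},\qquad\frac{\varphi(k_j)N}{k_1+k_j}.$$
On $k_1\ge m/2$ they have size $O(N/m)$ and Lipschitz constant $O(N/m^2)$ in $k$. The arguments $p,\lambda$ have Lipschitz constant $O(1/m)$. So $\varphi(k_j)h_j=O(N/m)$, and one update of $k$ changes it by $O(N/m^2)$. The first claim follows from $|\Phi(k)-k|\le m$ and $N/m\le m$.

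Update the windows first, keeping $k$ fixed. The mean change of $\varphi(k_j)h_j$ is $\varphi(k_j)(\bar f-f)$, and both vanish if $k_j=0$. By (2), the mean change of $\Phi(k_j)$ is at most $\varphi(k_j)f+O(1/m)$. Adding these and using $\bar f\le-\gamma$ gives (3).

With $k$ fixed, the three terms of $\varphi(k_j)h_j$ change with probabilities at most $k_1/N$, $k_j/N$ and $(k_1+k_j)/N$ respectively. Each of these, multiplied by the square of the corresponding coefficient, is $O(N/m)$. All remaining changes are $O(1)$. This gives (4). ∎

*Remark.* If $w_1$ is full and action 1 is always rewarded, (2) holds with $g_j=r\mathbf 1\{|v_j|=W\}-1$. Its mean is $ru_j^W-1\le-\gamma$. Then $A=\Gamma=0$, and Lemma 2 holds with no condition on $k_1$.

Choose $K\ge1$ so that the last term of (3) is at most $\gamma/2$ for $m=K\sqrt N$, and put $V=V_m$. If $k_1\le N/2$, some $k_j$ is at least $N/(2r)\ge m$. Thus, with $i=1$ and $\rho=1/2$, the following holds whenever $K\sqrt N\le k_i\le\rho N$:

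$$\begin{gathered}|V+k_i-N|\le C\sqrt N\ \text{ before and after the step},\qquad E[V'-V\mid\mathcal F_t]\le-c,\\ |V'-V|\le C\sqrt N,\qquad E[(V'-V)^2\mid\mathcal F_t]\le C\sqrt N.\end{gathered} \tag{5}$$

### B. Deblocking

**Lemma 3.** For every $K_1>0$ there are $c,C>0$ such that, for large $N$ and from any history, $k_1\ge K_1\sqrt N$ occurs within $CN$ steps with probability at least $c$.

*Proof.* By (1), $(1-u_1)^W<1/2$, and $u_j^W<1/2$ for $j\ne1$. So with $\eta=1-2^{-1/W}$ we have $d_1(t)\ge\eta$ and $d_j(t)\le1-\eta$.

To *force* a step means to draw $U_t$ uniformly from $[0,\eta]$ if action 1 is selected, and from $(1-\eta,1]$ otherwise. This rewards action 1 and penalizes any other action. The decision to force may depend on $\mathcal F_t$ and $a(t)$. Each forced step multiplies the likelihood by at most $1/\eta$, which gives the following principle.

> (F) Suppose an event of bounded duration has probability $q$ with forcing, and at most $M$ steps are forced on it. Then it has probability at least $q\eta^M$ without that forcing.

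The same holds when further forced steps are added to a law that already has some.

*Step 1: action 1 is selected within $CN$ steps with probability at least $c$.*

Count time from the given history, and let $\theta$ be the first step that selects action 1. By Chebyshev's inequality there is a constant $R$ such that

$$\Pr[\mathrm{Bin}(\lceil R/x\rceil,x/2)<W]\le\frac1{4r}\qquad(0<x\le1). \tag{6}$$

Put $\ell=\lceil\sqrt{RN}\,\rceil$. An action $j\ne1$ becomes *marked*, permanently, at the first time that $k_j<2r\ell$. An action $j\neq1$ is *clean* if it has been selected at least $W$ times since time 0 and its window is empty. Before $\theta$ a clean action cannot lead, since it loses a tie with action 1.

Let $P^*$ be the law in which every selection of a marked action before $\theta$ is forced. We bound first $\theta$ and then the number of forced steps.

Let $G_t$ be the event that all actions $j\ne1$ unmarked at time $t$ are clean at time $t+\ell$. We claim that

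$$P^*[G_t\mid\mathcal F_t]\ge c. \tag{7}$$

For such an action put $x_j=P_j(t)\ge2r\ell/N$ and $\ell_j=\lceil R/x_j\rceil\le\ell$. During the next $\ell$ steps its selection probability stays in $[x_j/2,3x_j/2]$. Force, in addition, its selections in the last $\ell_j$ of these steps.

By (6), with probability at least $3/4$ each such $j$ has at least $W$ of these selections. Their expected total number is at most $2r(R+1)$, so the total is at most $8r(R+1)$ with probability at least $3/4$. Principle (F) now gives (7).

On $G_t\cap\{\theta\ge t+\ell\}$, the leader of step $t+\ell-1$ is action 1 or a marked action that is not clean. It holds at least one unit, so it is selected at step $t+\ell$ with probability at least $1/N$. Under $P^*$ there are at most $rW$ selections of these two kinds up to and including $\theta$. Hence, for every $T$,
$$rWN\ge\sum_{t<T}P^*[G_t,\ \theta\ge t+\ell]\ge c\sum_{t<T}P^*[\theta\ge t]-\ell .$$
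It follows that $E^*\theta\le CN$.

Now consider the period from the marking of $j$ until it is clean, or until $\theta$ if that comes first. It contains at most $W$ selections of $j$. For $k_j$ to reach $4r\ell$ by the end of the period, more than $\ell$ of its steps must start with $k_j\ge2r\ell$. The first $\ell$ of these must then contain fewer than $W$ selections of $j$. By (6) with $x=2r\ell/N$, this has probability at most $1/(4r)$.

Once $j$ is both marked and clean, it stays clean until $\theta$, and $k_j$ falls by one per step until it is zero. Starting from $k_j<4r\ell$, its expected number of further selections before $\theta$ is at most $(4r\ell)^2/N\le C$.

By Markov's inequality, with $P^*$-probability at least $1/2$ we have $\theta\le CN$ and at most $C$ forced steps. Principle (F) completes Step 1.

*Step 2: the window of action 1 is filled.* Each selection of action 1 is rewarded with probability at least $\eta$. Applying Step 1 $W$ times in succession, we find that $w_1$ becomes full within $CN$ steps with probability at least $c$.

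*Step 3: action 1 gains probability.* Start with $w_1$ full and $k_1<K_1\sqrt N$. Force the selections of action 1 until the first time $\zeta$ at which $k_1\ge K_1\sqrt N$. The Remark supplies a function $V$ that equals $N+O(\sqrt N)$ up to time $\zeta$ and has drift at most $-c$ before it. Optional stopping bounds the mean of $\zeta$ by $C\sqrt N$.

Each step before $\zeta$ selects action 1 with probability at most $K_1/\sqrt N$. So the expected number of forced steps is bounded. Markov's inequality and (F) finish the proof. ∎

### C. Recovery

Fix an action $i$ and a constant $\rho\in(0,1/2]$. A *recovery period* begins at time 0 and ends as soon as $k_i>\rho N$. A new one begins whenever, outside a recovery period, $k_i$ falls below $\rho N/2$.

**Lemma 4.** Suppose that (5) holds for $K\sqrt N\le k_i\le\rho N$, and that the conclusion of Lemma 3 holds for action $i$. Then every recovery period has conditional mean length at most $CN$. The expected number of such periods beginning before time $T$ is at most $1+CTe^{-c\sqrt N}$.

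*Proof.* For a small constant $\beta>0$, (5) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
$$E\big[e^{\beta(V'-V)/\sqrt N}\mid\mathcal F_t\big]\le1-\frac{c\beta-C\beta^2}{\sqrt N}\le1 .$$
Let $K\sqrt N\le l_0\le l\le\rho N$. Starting from $k_i=l$, optional stopping gives

$$\Pr[k_i\text{ falls below }l_0\text{ before it exceeds }\rho N]\le Ce^{-\beta(l-l_0)/\sqrt N}. \tag{8}$$

Choose $K_1>K$ so that this is at most $1/2$ for $l\ge K_1\sqrt N$ and $l_0=K\sqrt N$. The drift in (5) also bounds the mean exit time from $[K\sqrt N,\rho N]$ by $CN$.

An attempt consists of waiting at most $CN$ steps for $k_i\ge K_1\sqrt N$ and, if this occurs, waiting until $k_i$ is outside that interval. Each attempt has conditional mean length at most $CN$ and ends above $\rho N$ with probability at least $c$. This proves the first claim.

Since $k_i$ falls by at most one per step, each later recovery period is preceded by its own time at which $k_i=\lfloor\rho N\rfloor$, and from which $k_i$ falls below $\rho N/2$ before exceeding $\rho N$. Summing (8) over the possible times proves the second claim. ∎

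### D. Completion of the proof

(a) Apply Lemma 4 with $i=1$ and $\rho=1/2$ to a regime of length $T$. The recovery periods contain at most $CN(1+Te^{-c\sqrt N})$ steps in expectation.

Between them $k_1\ge N/4$, so (3) applies with $m=N/4$. As $\varphi(k_j)\ge k_j/N$,
$$E[V_{N/4}'-V_{N/4}\mid\mathcal F_t]\le-\gamma(1-P_1(t))+C/N,\qquad |V_{N/4}|\le CN.$$
By optional stopping, the conditional mean number of mistakes in such an intervening period, cut off at $T$, is at most $CN$ plus $C/N$ times its mean length. Summing over the periods bounds the expected mistakes in the regime by
$$CN(1+Te^{-c\sqrt N})+CT/N\le C(N+T/N).$$
Summing over the regimes proves (a).

(b) The upper bound follows from (a) with $L=1$ and $T\to\infty$.

For the lower bound, suppose that $W$ consecutive values $U_t$ exceed $d_b$. This has probability $(1-d_b)^W$. Either one of these steps is a mistake, or $b$ ends with an empty window and, being the most recent action, does not lead. In the second case the next step is a mistake with probability at least $1/N$. Hence $(W+1)e_N\ge(1-d_b)^W/N$.

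(c) Put $J=\lfloor(L-1)/2\rfloor\ge L/4$ and $\ell=\lfloor\sqrt{T/J}\rfloor\ge2$. Take $J$ disjoint blocks, each made of $\ell$ intervals of length $\ell$. In each block choose one interval independently and uniformly. Let $d=(\frac12,1,0,\dots,0)$ on the chosen intervals and $d=(\frac12,0,\dots,0)$ elsewhere. This gives at most $L$ regimes, all $\gamma$-separated.

Fix a block, its past, and all randomness except the choice of its interval. List the intervals in which the algorithm would select action 2 if $d_2$ stayed zero throughout the block. If the chosen interval is the $i$-th on this list, at least $i-1$ mistakes precede it in the block. If it is not on the list, it contains $\ell$ mistakes. The average is at least $(\ell-1)/2$.

The expected total is therefore at least $J(\ell-1)/2\ge\sqrt{JT}/6\ge\sqrt{LT}/12$, and some choice of intervals attains this bound. q.e.d.

## VII. THE EXACT THRESHOLD FOR TWO ACTIONS

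**Theorem 2.** Consider the linear automaton with $r=2$ in a stationary environment with $0<d_2<d_1<1$. For independent $X_i\sim\mathrm{Bin}(W,d_i)$, put $\alpha=\Pr[X_1>X_2]$ and $\tau=\Pr[X_1=X_2]$. With constants depending on $W,d_1,d_2$:

(a) if $\alpha>1/2$, then $e_N\asymp N^{-1}$;

(b) if $\alpha=1/2$, then $e_N\asymp N^{-2/3}$;

(c) if $\alpha<1/2$, then $e_N=\dfrac{1-2\alpha}{2\tau}+O(N^{-1})$.

In particular, the automaton is epsilon-optimal if and only if $\alpha\ge1/2$.

**Proof.** Part (a) is Theorem 1(b) with $\gamma=2\alpha-1$.

For the other parts take $u=d$, so that $v=w$, and run the chain in a stationary distribution. Write $x=k_2/N$ and $D=k_2'-k_2$, and write $\mathcal L_x$ for $\mathcal L_{(1-x,x)}$. Then $e_N=E[x]$. For $0<x<1$, the tie rule gives $E[D\mid\mathcal F_t]=f(x;w)$, where
$$f=(1-x)\,Q_1\big(2\cdot\mathbf 1\{S_2\ge S_1\}-1\big)+x\,Q_2\big(2\cdot\mathbf 1\{S_2>S_1\}-1\big).$$
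Its average over the windows is

$$\bar f(x)=1-2\alpha-2\tau x. \tag{9}$$

Lemma 1 gives $h=A/(1-x)+B/x+\Gamma$ with $\mathcal L_xh=\bar f-f$, where $A,B,\Gamma$ are polynomials in $x$.

*The boundaries.* The conclusion of Lemma 3 holds here for either action $i$ and any $\alpha$. Steps 1 and 2 use only the bounds involving $\eta$, which hold for either action with $\eta=\min(d_2,1-d_1)$. For Step 3, note that an action $i$ with a full window leads whenever the other action is selected. So $k_i$ climbs directly to $K_1\sqrt N$ with probability at least $(1-K_1/\sqrt N)^{K_1\sqrt N+1}\ge c$.

When $k_1,k_2\ge K\sqrt N$, the estimates in the proof of Lemma 2 show that $h=O(\sqrt N)$ and that $k_2+h$ has drift $\bar f(x)+O(K^{-2})$. They also give the increment bounds in (5).

Since $d_2<d_1$, we have $\bar f(1)=2\Pr[X_2>X_1]-1<0$. Hence (5) holds for $i=1$ and $V=k_2+h$ when $\rho$ is small and $K$ is large. In case (c) we also have $\bar f(0)>0$, so (5) holds for $i=2$ and $V=k_1-h$. Letting $T\to\infty$ in Lemma 4 gives

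$$\Pr[x>1-\rho/2]\le CNe^{-c\sqrt N},\quad\text{and in case (c) also}\quad\Pr[x<\rho/2]\le CNe^{-c\sqrt N}. \tag{10}$$

*Proof of (c).* Let $\tilde h$ be smooth in $x\in[0,1]$ and equal to $h$ on $[\rho/2,1-\rho/2]$. The drift of $k_2+\tilde h$ is $\bar f(x)+O(1/N)$ on that interval and $O(1)$ elsewhere. Its stationary mean is zero. By (10), $E[\bar f(x)]=O(1/N)$, and (9) gives the claim.

*Proof of (b), upper bound.* Now $\bar f(x)=-2\tau x$. Let $H(x;w)$ be smooth on $[0,1]$ and equal to $xh$ on $(0,1-\rho/2]$. Then $\mathcal L_xH=x(\bar f-f)$ on $[0,1-\rho/2]$, and $H(0;w)=B(0;w_2)=:B_0(w_2)$. Put
$$M_p=E[x^p],\qquad F_p=\frac{Nx^{p+2}}{p+2}+x^pH(x;w).$$
For $p\in\{0,2,3\}$, Taylor's formula gives
$$F_p'-F_p=x^{p+1}D+x^p\big[H(x;w')-H(x;w)\big]+(x'^p-x^p)H(x;w')+O\Big(\frac{x^p+N^{-p}}N\Big).$$
For $x\le1-\rho/2$, the first two terms together have conditional mean $-2\tau x^{p+2}$. They are bounded everywhere. Stationarity and (10) therefore yield

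$$2\tau M_{p+2}=E\big[(x'^p-x^p)H(x;w')\big]+O\big(M_p/N+N^{-p-1}\big). \tag{11}$$

Taking $p=0$ gives $M_2=O(N^{-1})$. Taking $p=3$ and using $|x'^3-x^3|\le C(x^2+N^{-2})/N$ gives $M_5=O(N^{-2})$. By Hölder's inequality,

$$M_4\le M_2^{1/3}M_5^{2/3}=O(N^{-5/3}). \tag{12}$$

For $p=2$ we have $x'^2-x^2=2xD/N+O(N^{-2})$. Also $H(x;w')=B_0(w_2)+O(x)$ unless action 2 is selected, which has probability $x$. With $q(w)=f(0;w)B_0(w_2)$, equation (11) becomes
$$\tau M_4=N^{-1}E[xq]+O(N^{-2}).$$

Apply Lemma 1 to $q$, multiply the solution by $x$, and modify it near $x=1$ as before. The resulting bounded function has drift $x(\bar q-q)+O(1/N)$ for $x\le1-\rho/2$. Hence $E[xq]=\bar qM_1+O(1/N)$, and

$$\tau M_4=\bar q\,M_1/N+O(N^{-2}). \tag{13}$$

We check that $\bar q>0$. Since $\bar f(0)=0$, the construction in Lemma 1 gives
$$(I-Q_2)B_0=\Pi_1f(0;\cdot)=2\Pr[X_1\le S_2\mid S_2]-1.$$
Thus $\bar q=\Pi_2[B_0(I-Q_2)B_0]$. This is half the mean square increment of $B_0$ in the stationary chain with operator $Q_2$, whose law has full support. If it vanished, $(I-Q_2)B_0$ would vanish identically. But that function equals 1 on the full window.

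Equations (12) and (13) now give $M_1=O(N^{-2/3})$.

*Proof of (b), lower bound.* We first show that $M_2\ge c/N$. We may assume that $NM_2\le1$.

Put $C_0=\max|H|$ and $Z=\max(F_0-C_0-1,0)$. If $Z>0$, then $Nx^2>2$, so the expansion above shows that $F_0$ has drift at least $-Cx^2$. This also holds for $x>1-\rho/2$, where the increments are bounded. If $Z=0$, then $Z$ cannot decrease. So in every state
$$E[Z'-Z\mid\mathcal F_t]\ge-Cx^2.$$

By Markov's inequality, $\Pr[Z(0)=0]\ge1/2$. Also $Z\ge1$ whenever $k_2\ge K_1\sqrt N$, where $K_1^2=4C_0+4$. Let $T=O(N)$ be the time given by Lemma 3 for action 2 and this $K_1$.

On $\{Z(0)=0\}$, let $\zeta$ be the first time that $Z\ge1$, cut off at $T$. Elsewhere let $\zeta=0$. By stationarity,
$$0=E[Z(\zeta)-Z(0)]+E[Z(T)-Z(\zeta)]\ge c-CTM_2 .$$
Hence $M_2\ge c/N$.

Finally, Hölder's inequality gives $M_2\le M_1^{2/3}M_4^{1/3}$. With (12), this yields $M_1^2\ge M_2^3/M_4\ge cN^{-4/3}$. q.e.d.

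The next statement shows that the required window has order $1/(d_1-d_2)$.

**Corollary.** In the setting of Theorem 2, let $\Delta=d_1-d_2$. The automaton is epsilon-optimal if $W\Delta>\ln2$. It is not epsilon-optimal if $W\Delta<1-\ln2$.

**Proof.** The variable $Y=X_1+W-X_2$ is a sum of $2W$ independent Bernoulli variables. Its mean is $W+W\Delta$, and $\alpha=\Pr[Y\ge W+1]$. We use two published facts.

- Among such sums with a given mean, the extreme values of $E[g(Y)]$, for any $g$, are attained by a binomial variable plus an integer constant (Hoeffding [16]).
- Every median of a binomial variable lies within $\ln2$ of its mean (Hamza [17]).

If $\alpha\le1/2$, the shifted binomial that minimizes $\Pr[Y\ge W+1]$ has a median at most $W$. Hence $W\Delta\le\ln2$. If $\alpha\ge1/2$, the maximizing one has a median at least $W+1$. Hence $W\Delta\ge1-\ln2$. q.e.d.

For example, take $d=(0.5,0.3)$, as in [1]. The limiting probability of the optimal action is $0.7$ for $W=1$, about $0.9225$ for $W=2$, and $1$ for $W=3$. The environment $d=(0.8,0.375)$ with $W=1$ lies exactly at the threshold.

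## VIII. THE STEP OUTPUT FUNCTION

For $0<d<1$ put $q=1-d$ and

$$\Lambda_n(d)=\begin{cases}1,&q^W>1/2,\\ n,&q^W=1/2,\\ z(d)^n,&q^W<1/2.\end{cases}$$

In the last case $z(d)$ is the root in $(1,1/q)$ of

$$d\,q^W(z+1)=z^W(1-qz). \tag{14}$$

The proof below shows that this root exists, is unique, and increases strictly with $d$.

**Theorem 3.** Let the environment be stationary, with $1>d_1>d_2\ge\dots\ge d_r>0$.

(a) The step automaton with $N=2n$ has
$$e_N\asymp\Lambda_n(d_2)/\Lambda_n(d_1),$$
with constants depending on $r,W,d$. It is therefore epsilon-optimal if and only if $(1-d_1)^W\le1/2$. Its error is exponentially small in $N$ when this inequality is strict.

(b) If $r=2$ and $(1-d_1)^W>1/2$, then for every $N$ and every output function with $G(0)\le1/2$,
$$e_N\ge\frac{(1-d_1)^W-1/2}{W+1}.$$

**Proof.** *A reference walk.* Consider a walk $y$ on $\{0,\dots,n\}$, started at 1. It is driven by independent Bernoulli$(d)$ responses, preceded by one reward. It moves down when the last $W$ responses are all penalties, and up otherwise. An upward move from $n$ is blocked.

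Let $m(d)$ be the mean time to reach 0, and let $R>0$ be the mean number of blocked moves before then. Both are finite. Coupling the responses shows that $m(d)$ is nondecreasing in $d$. We claim that

$$m(d)\asymp\Lambda_n(d). \tag{15}$$

Let $\nu$ be the number of penalties since the last reward, capped at $W-1$. This is a finite irreducible Markov chain. In its stationary distribution, the mean move before blocking is $\delta=1-2q^W$. Its Poisson equation gives a function $\chi$, independent of $n$, such that $Y=y+\chi(\nu)$ has drift $\delta$ before blocking.

The walk starts with $\nu=0$ and ends with $\nu=W-1$. Optional stopping gives

$$R=\delta\,m(d)+\kappa,\qquad \kappa=1+\chi(0)-\chi(W-1). \tag{16}$$

If $\delta<0$, this bounds $m(d)$ by a constant, and $m(d)\ge1$ gives (15).

If $\delta=0$, then $R=\kappa>0$. Let $\sigma^2(\nu)$ be the conditional variance of the increment of $Y$ before blocking. Each blocking lowers $Y^2$ by $2n+O(1)$. Optional stopping for $Y^2$ gives $E\sum_t\sigma^2(\nu(t))=2n\kappa+O(1)$.

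By the Poisson equation for $\sigma^2$, the left side equals $m(d)$ times the stationary mean of $\sigma^2$, up to $O(1)$. That mean is positive, since a penalty at $\nu=W-1$ changes $Y$ by $-1$. So $m(d)\asymp n$.

If $\delta>0$, the left side of (14) is smaller than the right at $z=1$ and larger at $z=1/q$. Take any root $z$ between these points, and put $\psi(\nu)=d+(z-1)(z/q)^\nu$. Substitution gives
$$\psi(\nu)=\frac{d\psi(0)+q\psi(\nu+1)}z\quad(\nu<W-1),\qquad \psi(W-1)=\frac{d\psi(0)}z+qz\,\psi(W-1),$$
where the second identity uses (14). Thus $\psi(\nu)z^{-y}$ is a martingale except for blocking, and each blocking raises it by an amount of order $z^{-n}$. Hence
$$z^{-n}R\asymp\psi(W-1)-\psi(0)/z>0.$$
With (16), this gives $m(d)\asymp z^n$ and proves (15).

Since this estimate holds for any root, the root is unique. Since $m$ is nondecreasing in $d$, so is $z$. For fixed $z$, equation (14) is a nontrivial polynomial equation in $d$. So $z(d)$ is constant on no interval, and it increases strictly.

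*Proof of (a).* On ray $i$, action $i$ is the most recently selected, so it can lead only if $S_i>0$. Drive the reference walk with the same responses. It moves up whenever the automaton does, subject to the same blocking. Hence an excursion into ray $i$ has conditional mean length at most $m(d_i)$.

For a bound in the other direction, start from any state at the centre. Suppose that during the next $rW$ excursions all responses are penalties and each action is selected $W$ times at the centre. Each of these excursions spends at most $2W$ steps on its ray. So this event has probability at least $c$, and it empties all windows.

Suppose that $i$ is then selected at the centre and rewarded. The excursion that follows has exactly the law of the reference walk with $d=d_i$. An unbroken run of further rewards leads to a state that repeats with positive probability, so every recurrent class is aperiodic.

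Let $\pi$ be a stationary distribution. By the cycle formula for Markov chains, $\pi(\text{ray }i)/\pi(\text{centre})$ is the mean time spent on ray $i$ in one excursion started from $\pi(\cdot\mid\text{centre})$. This starting law is preserved from one excursion to the next. We may therefore compute the mean in excursion number $rW+1$, which gives
$$c\,m(d_i)\le\frac{\pi(\text{ray }i)}{\pi(\text{centre})}\le m(d_i).$$

Since $m\ge1$ is nondecreasing, $e_N\asymp m(d_2)\pi(\text{centre})$ and $1\asymp m(d_1)\pi(\text{centre})$. Part (a) follows from (15) and the strict monotonicity of $z$.

*Proof of (b).* Work in a stationary distribution, and let $\omega$ be the probability that action 2 leads. It does lead if the last $W$ steps all selected action 1 and were penalized. Hence
$$\omega\ge(1-d_1)^W-We_N.$$
Since $G(0)\le1/2$, we have $\Pr[s=0]\le2e_N$. So the counter moves down with probability at least $\omega-2e_N$, and up with probability at most $1-\omega$. Stationarity makes these two probabilities equal. Thus $\omega\le\frac12+e_N$, and the bound follows. q.e.d.

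For example, take $d=(0.41,0.40)$. The linear automaton fails to be epsilon-optimal for every $W\le30$ and is epsilon-optimal for every $W\ge70$. The step automaton has exponentially small error already with $W=2$.

## IX. CONCLUSION

We have replaced the qualitative two-action theorem of [1] by a finite-time bound for any number of actions. In separated regimes, with the number of actions, the window and the margin fixed, the suitably tuned linear automaton makes $O(\sqrt{LT})$ mistakes. Under the conditions of Theorem 1(c), no algorithm improves this order. For two stationary actions with reward probabilities in $(0,1)$, we have found the exact threshold and the order of the error in every case. We have also shown that the step function needs the shortest window among all output functions with $G(0)\le1/2$.

For three or more actions with linear output, condition (1) is proved sufficient, and we do not claim that it is necessary. The dependence of the constant in Theorem 1 on $r$, $W$ and $\gamma$ has not been optimized. The step automaton has been analysed only in stationary environments.
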